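# A short proof of exact size for projection pursuit tests of general high-dimensional hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives a short, self-contained proof that the projection pursuit test of Zhu and Bradic (2017) has asymptotically exact size, whatever the shape of the null set. The proof compares a sum of independent vectors directly with its multiplier bootstrap, and absorbs the error into a moving threshold. It invokes no high-dimensional central limit theorem and no Gaussian comparison theorem. One remainder rate in the original general theorem needs correcting, because the statement is false as printed. We prove it under the rate that the original proof uses, and show that this rate cannot be relaxed. The theorem for linear models holds with its printed rates, and we extend its range from $\log p=o(n^{1/8})$ to $\log p=o(n^{1/7})$.

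*Keywords:* high-dimensional inference, non-convex hypothesis, multiplier bootstrap, exchangeable pairs, anti-concentration

# 1 Introduction

Many questions about a high-dimensional parameter concern its overall structure. Let $z_1,\dots,z_n$ be independent copies of $z$, let $l$ be a loss that is twice continuously differentiable in $\beta\in\mathbb R^p$, and put

$$\beta_*=\arg\min_\beta \mathbb E\,l(z,\beta). \tag{1.1}$$

Given a closed set $\mathcal B_0$, the problem is to test

$$H_0:\beta_*\in\mathcal B_0\quad\text{vs}\quad H_1:\beta_*\notin\mathcal B_0. \tag{1.2}$$

Examples are a sparsity level, $\|\beta_*\|_0\le c$, a minimum signal strength, $\min_{j\in\mathrm{supp}(\beta_*)}|\beta_{*,j}|\ge c$, and a quadratic constraint, $\|Q\beta_*\|_2\le c$.

Zhu and Bradic (2017), henceforth ZB, project an initial estimator onto $\mathcal B_0$ and calibrate the bias-corrected residual by a multiplier bootstrap. Their main result says that this test is asymptotically exact. It is their Theorem 3 for general models and their Theorem 1 for linear models. Our goal is a simple proof of both.

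The difficulty is to show that the maximum of a sum of independent vectors has nearly the same law as its bootstrap version. We join the two vectors by a path indexed by $\theta$, and let $g(\theta,t)$ be a smoothed probability that the maximum is at most $t$. In suitable units, with $L=\log(2np)$, we show that

$$|\partial_\theta g|\le CL\,\partial_t g+Ce^{-L}. \tag{1.3}$$

Moving the threshold at speed $CL$ cancels the first term. Hence the two distribution functions agree up to a shift of order $L$ and an error of order $e^{-L}$.

## 1.1 Related Work

The proof in ZB cites the central limit theorem and the bootstrap theorem of Chernozhukov, Chetverikov and Kato (2017a), and the inequality of Nazarov (2003). Belloni et al. (2018) formulate this scheme for general approximate means. The central limit theorem used there requires a $\log^7$ growth condition, whereas ZB assume only $\log^5$. The fifth power was reached later through randomized Lindeberg arguments (Deng and Zhang, 2020; Koike, 2019; Chernozhukov, Chetverikov, Kato and Koike, 2022). Optimal rates for bounded summands, with much longer proofs, are due to Chernozhukov, Chetverikov, Kato and Koike (2026) and He and Cheng (2026). A different test of (1.2) is given by Javanmard and Lee (2017).

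The closest argument to ours is the logistic–Slepian proof behind Theorem 2(ii) of Chernozhukov et al. (2026), for which we rely on the account in their Section 1.4. It compares a sum with the Gaussian vector of matching covariance. We share three devices with it:

- the Slepian interpolation of a smoothed maximum (Chernozhukov, Chetverikov and Kato, 2013);
- the logistic smoothing function (McFadden, 1989; Gao and Zhang, 2026);
- the exchange of a summand with an independent copy, which removes the third-order term (Fang and Koike, 2020).

He and Cheng (2026, Lemma 4.2) cancel a derivative by a translation, for a parameter other than the interpolation time. We claim no priority for any single device.

To obtain the theorem of ZB from a matching-covariance result, one still needs a second comparison, between the population and bootstrap Gaussian laws. Our proof makes three savings over that route.

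1. There is only one comparison. The exchange produces, up to a negligible term, the average of the bootstrap covariance and its mean. One concentration bound therefore controls both the Taylor error and the bootstrap.
2. The moving threshold closes the comparison at once. We need no recursion, no smoothing inequality and no estimate of boundary probabilities for non-Gaussian sums.
3. After one change of units, all the concentration in the general theorem follows from $e^y\le1+y+y^2$ for $|y|\le1$.

Anti-concentration is needed only for the bootstrap law. The required bound is known (Nazarov, 2003; Chernozhukov, Chetverikov and Kato, 2015, 2017b). We derive it from the same logistic function by one integration by parts. The linearization of the test statistic and the treatment of estimated scores follow ZB.

## 1.2 Notations and organization of the paper

For vectors and matrices, $\|\cdot\|_\infty$ is the largest absolute entry and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. We write $e_j$ for the $j$th basis vector, and $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms. We take $p\ge2$ and $n=2m$, and put

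$$L_p=\log(2p),\qquad L=\log(2np).$$

Constants $C$ do not depend on $n$ or $p$. If $N\in\mathbb R^p$ is centered Gaussian with variances at most $\sigma^2$, then Jensen's inequality and $\mathbb Ee^{u\|N\|_\infty}\le2pe^{u^2\sigma^2/2}$ give

$$\mathbb E\|N\|_\infty\le\sigma\sqrt{2L_p}. \tag{1.4}$$

Section 2 recalls the test. Sections 3 and 4 state the results for linear and general models, and Section 5 concludes. All proofs are in the Supplementary Materials.

# 2 The $\ell_1$-projection pursuit test

## 2.1 Construction of the test statistic

Let $\hat\beta_u$ be an initial estimator, and let $\hat\beta_d$ minimize $\|\beta-\hat\beta_u\|_1$ over $\mathcal B_0$. Under $H_0$ the point $\beta_*$ is a candidate, so

$$\|\hat\beta_d-\hat\beta_u\|_1\le\|\hat\beta_u-\beta_*\|_1. \tag{2.1}$$

Nothing else about $\mathcal B_0$ will be used.

Split the sample into $A=\{1,\dots,m\}$ and $B=\{m+1,\dots,n\}$. For $K\in\{A,B\}$ write

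$$s(z,\beta)=\nabla_\beta l(z,\beta),\qquad \bar s_K(\beta)=m^{-1}\sum_{i\in K}s(z_i,\beta),\qquad \hat H_K=\nabla_\beta\bar s_K.$$

Given estimates $\hat\Theta_A,\hat\Theta_B$ of the inverse Hessian, define

$$\delta_{SP}=\hat\Theta_A\bar s_A(\hat\beta_u)-\hat\Theta_B\bar s_B(\hat\beta_d),\qquad \hat\delta=\delta_{SP}\mathbf 1\{\|\delta_{SP}\|_\infty\le n^{-1/4}\}.$$

The test statistic is $T_n=\sqrt n\,\|\hat\beta_u-\hat\beta_d-\hat\delta\|_\infty$.

## 2.2 Construction of the critical value

Put $\hat R_i=2\hat\Theta_As(z_i,\hat\beta_u)$ for $i\in A$ and $\hat R_i=-2\hat\Theta_Bs(z_i,\hat\beta_u)$ for $i\in B$. Let $R^*=n^{-1}\sum_i\hat R_i$. With i.i.d. standard normal $\xi_i$, independent of everything else, set

$$T_n^{BS}=\Big\|n^{-1/2}\sum_i\xi_i(\hat R_i-R^*)\Big\|_\infty,\qquad \hat F(t)=\mathbb P_\xi(T_n^{BS}\le t).$$

Here $\mathbb P_\xi$ integrates over the multipliers only. The test rejects when $T_n$ exceeds $\mathcal Q(1-\alpha)=\inf\{t:\hat F(t)\ge1-\alpha\}$. It has asymptotically exact size if, under $H_0$,

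$$\lim_{n\to\infty}\ \sup_{\alpha\in(0,1)}\big|\mathbb P(T_n>\mathcal Q(1-\alpha))-\alpha\big|=0. \tag{2.2}$$

# 3 Size control: the case of the linear model

Let $y_i=x_i^\top\beta_*+\varepsilon_i$. The $x_i$ are i.i.d. and centered with covariance $\Sigma_X$. The errors are i.i.d., centered with variance $\sigma_\varepsilon^2$, and independent of the design. We use the squared loss, so $s(z_i,\beta)=x_i(x_i^\top\beta-y_i)$ and $\hat H_K=m^{-1}\sum_{i\in K}x_ix_i^\top$.

The initial estimator is the Dantzig selector. It minimizes $\|\beta\|_1$ subject to $\|n^{-1}\sum_is(z_i,\beta)\|_\infty\le\lambda$. We take $\hat\Theta_A=\hat\Theta_B=\hat\Theta$, whose $j$th row $\hat\Theta_j^\top$ minimizes $\|\theta\|_1$ subject to

$$\max_{K\in\{A,B\}}\|\hat H_K\theta-e_j\|_\infty\le\eta,\qquad\max_i|x_i^\top\theta|\le\mu. \tag{3.1}$$

The row is set to zero if (3.1) is infeasible. The tuning parameters are $\lambda=a_1\sqrt{n^{-1}\log p}$, $\eta=a_2\sqrt{n^{-1}\log p}$ and $\mu=a_3\sqrt{\log(p\vee n)}$. As in the feasibility argument of ZB, $p\to\infty$ and the $a_k$ are sufficiently large constants.

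**Theorem 1.** *Let $\sigma_\varepsilon$ and the eigenvalues of $\Sigma_X$ lie in a fixed interval $[\kappa_1,\kappa_2]\subset(0,\infty)$. Let $\|\Sigma_X^{-1/2}x_1\|_{\psi_2}$ and $\|\varepsilon_1\|_{\psi_2}$ be at most a constant $\kappa_3$. If $\log p=o(n^{1/7})$ and $\|\beta_*\|_0=o(n^{1/4}/\sqrt{\log p})$, then (2.2) holds under $H_0$.*

This contains Theorem 1 of ZB, which assumes $\log p=o(n^{1/8})$. The sign of $\delta_{SP}$ is that of their general definition (4.2), which their proof uses. Their display (3.3) has the opposite sign.

# 4 Size control: the general case

Let $\mathcal F_n$ be a $\sigma$-algebra, and let $\Theta_A,\Theta_B$ be $\mathcal F_n$-measurable matrices. Put $R_i=2\Theta_As(z_i,\beta_*)$ for $i\in A$ and $R_i=-2\Theta_Bs(z_i,\beta_*)$ for $i\in B$.

**Assumption 1.** *(i) Given $\mathcal F_n$, the $R_i$ are independent and centered.*

*(ii) For a constant $b>0$, $\min_jn^{-1}\sum_i\mathbb E(R_{ij}^2\mid\mathcal F_n)\ge b$ with probability tending to one.*

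*(iii) There is an $\mathcal F_n$-measurable $B_n>0$ with $B_n^2\log^5(p\vee n)/n=o_P(1)$ such that, almost surely,*

$$\max_jn^{-1}\sum_i\mathbb E(R_{ij}^4\mid\mathcal F_n)\le B_n^2,\qquad\max_{i,j}\mathbb E(e^{|R_{ij}|/B_n}\mid\mathcal F_n)\le2.$$

**Assumption 2.** *Under $H_0$, $\|\hat\beta_u-\beta_*\|_1=o_P(n^{-1/4})$. For $(K,\hat\beta)=(A,\hat\beta_u)$ and $(B,\hat\beta_d)$, both*

$$\sup_{t\in[0,1]}\big\|[\mathbb I_p-\hat\Theta_K\hat H_K(\beta_*+t(\hat\beta-\beta_*))](\hat\beta-\beta_*)\big\|_\infty\quad\text{and}\quad\big\|(\hat\Theta_K-\Theta_K)\bar s_K(\beta_*)\big\|_\infty$$

*are $O_P(\lambda_n)$, where $\lambda_n=o(1/\sqrt{n\log p})$.*

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that*

$$\Delta_n:=\max_jn^{-1}\sum_i(\hat R_{ij}-R_{ij})^2=o_P(1/\log^2p).$$

*Then (2.2) holds under $H_0$.*

This is Theorem 3 of ZB with one correction, discussed below. Their conditions on the sparsity and on $\hat\beta_u$ together give our bound on $\|\hat\beta_u-\beta_*\|_1$. We do not need their third-moment bound, their Assumption 1(ii), or the separate condition $\log p=o(\sqrt n)$.

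The correction concerns $\lambda_n$. ZB print $\lambda_n=o(\sqrt{n^{-1}\log p})$, but the justification of their (B.14) uses $\lambda_n^2n\log p\to0$, which is our condition. The next result shows that the printed statement is false, and that our $o$ cannot even be replaced by $O$.

**Proposition 1.** *For every $c>0$ there is a model with $p=n$ that satisfies $H_0$ and all the printed hypotheses of Theorem 3 of ZB, with $\lambda_n=c/\sqrt{n\log p}$, in which*

$$\mathbb P(T_n>\mathcal Q(1-\alpha))\to1-(1-\alpha)^{\cosh(c/\sqrt2)}>\alpha\qquad\text{for every }\alpha\in(0,1).$$

# 5 Conclusion and discussion

The exact size of the test rests on the projection inequality (2.1), the differential inequality (1.3) and a density bound for the bootstrap law. The argument is also quantitative. Display (A.3) below recovers the Gaussian multiplier bootstrap rate $(B_n^2\log^5(pn)/n)^{1/4}$ of Chernozhukov et al. (2022) for the maximum norm. We have not revisited the power results of ZB or their logistic application. The sparsity conditions of the latter should be checked against the corrected rate in Assumption 2.

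# Supplementary Materials

Appendix A proves the results of Section 4 from three lemmas. Appendix B treats the linear model, and Appendix C proves the lemmas.

## A Proof of results in Section 4

### A.1 Proof of Theorem 2

**Lemma 1.** *Consider at most $e^{2L}$ sums $\sum_i\zeta_i$. In each, the terms are independent, $|\zeta_i|\le1$ and $\sum_i\mathbb E\zeta_i^2\le L$. Let $\Gamma$ be the largest absolute deviation of these sums from their means. Then $\mathbb P(\Gamma>4L)\le2e^{-L}$ and $\mathbb E(\Gamma-4L)_+\le2e^{-L}$.*

The next lemma is the comparison. It assumes no lower bound on the variances.

**Lemma 2.** *Let $Y_1,\dots,Y_n\in[-1,1]^p$ be independent, with $\sum_i|\mathbb EY_{ij}|\le1$ and $\sum_i\mathbb EY_{ij}^4\le L$ for all $j$. Put*

$$F_Y(t)=\mathbb P\Big(\Big\|\sum_iY_i\Big\|_\infty\le t\Big),\qquad\tilde F_Y(t)=\mathbb P_\xi\Big(\Big\|\sum_i\xi_iY_i\Big\|_\infty\le t\Big).$$

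*There is a universal $C$ such that, with probability at least $1-2e^{-L}$, for all $t$,*

$$\tilde F_Y(t-CL)-Ce^{-L}\le F_Y(t)\le\tilde F_Y(t+CL)+Ce^{-L}.$$

**Lemma 3.** *If $G\in\mathbb R^p$ is centered Gaussian with variances at least $\sigma^2>0$, then the distribution function of $\|G\|_\infty$ is Lipschitz with constant $\sqrt{2L_p}/\sigma$.*

***Proof of Theorem 2.*** Write $\bar R=n^{-1}\sum_iR_i$ and $M=\sqrt n\|\bar R\|_\infty$, and let

$$F(t)=\mathbb P(M\le t\mid\mathcal F_n),\qquad\tilde F(t)=\mathbb P_\xi\Big(\Big\|n^{-1/2}\sum_i\xi_iR_i\Big\|_\infty\le t\Big).$$

**Step 1: Comparing $F$ with $\tilde F$.** Put $\rho=(B_n^2L^5/n)^{1/4}=o_P(1)$ and $h=\rho L^{-3/2}$. In this step we condition on $\mathcal F_n$. We work on the event where the bound in Assumption 1(ii) holds, $\rho\le1/2$ and $\rho^2\le b/10$. Its probability tends to one. On it $b\le B_n$ by the Cauchy–Schwarz inequality, and hence $L\le n$.

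Rescale and truncate:

$$V_i=R_i/(h\sqrt n),\qquad Y_{ij}=V_{ij}\mathbf 1\{|V_{ij}|\le1\}.$$

Assumption 1(iii) becomes $\sum_i\mathbb EV_{ij}^4\le L$ and $\mathbb Ee^{L|V_{ij}|/\rho}\le2$. Since $x^2\le e^{2L(x-1)}$ for $x\ge1$,

$$\mathbb E\big[V_{ij}^2\mathbf 1\{|V_{ij}|>1\}\big]\le2e^{-2L}=e^{-L}/(np).$$

Therefore $Y_i=V_i$ for all $i$ with probability at least $1-e^{-L}$. Also $\sum_i|\mathbb EY_{ij}|\le1$ and $\sum_i\mathbb EY_{ij}^2\ge b/h^2-1$.

Apply Lemma 1 to the sums $\sum_iY_{ij}^2$ and $\sum_i(L/n)^{1/4}Y_{ij}$. The latter qualify because $\sum_i\mathbb EY_{ij}^2\le\sqrt{nL}$. With probability at least $1-3e^{-L}$ we obtain

$$\min_jn^{-1}\sum_iR_{ij}^2\ge b-5h^2L\ge b/2,\qquad\|\bar R\|_\infty\le5\rho L^{-3/4}n^{-1/4}\le5\rho/L. \tag{A.1}$$

On this event, Lemma 3 shows that

$$\tilde F\text{ is Lipschitz with constant }2\sqrt{L_p/b}. \tag{A.2}$$

Now apply Lemma 2. In the original units its shift is $ChL=C\rho/\sqrt L$. By (A.2), with probability at least $1-5e^{-L}$,

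$$\sup_t|F(t)-\tilde F(t)|\le C(\rho/\sqrt b+e^{-L}). \tag{A.3}$$

Thus (A.1)–(A.3) hold with unconditional probability tending to one.

**Step 2: Comparing $\tilde F$ with $\hat F$.** The two bootstrap vectors differ by $n^{-1/2}\sum_i\xi_i(\hat R_i-R^*-R_i)$. The $i$th coefficient is the centered version of $\hat R_i-R_i$, minus $\bar R$. Under $\mathbb P_\xi$ the difference is therefore Gaussian with variances at most $v=\Delta_n+\|\bar R\|_\infty^2$. By (A.1), $v=o_P(L_p^{-2})$. For any $r>0$, Markov's inequality, (1.4) and (A.2) give

$$\sup_t|\hat F(t)-\tilde F(t)|\le\sqrt{2vL_p}/r+2r\sqrt{L_p/b}.$$

Optimizing over $r$ yields

$$\sup_t|\hat F(t)-\tilde F(t)|\le C(vL_p^2)^{1/4}=o_P(1). \tag{A.4}$$

**Step 3: Linearization.** For both pairs $(K,\hat\beta)$ in Assumption 2,

$$\begin{aligned}&\hat\beta-\beta_*-\hat\Theta_K\bar s_K(\hat\beta)+\Theta_K\bar s_K(\beta_*)\\&\qquad=\int_0^1[\mathbb I_p-\hat\Theta_K\hat H_K(\beta_*+t(\hat\beta-\beta_*))](\hat\beta-\beta_*)\,dt-(\hat\Theta_K-\Theta_K)\bar s_K(\beta_*).\end{aligned}$$

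Subtracting the two identities gives $\|\hat\beta_u-\hat\beta_d-\delta_{SP}+\bar R\|_\infty=O_P(\lambda_n)$. Together with (2.1) and (A.1), this gives $\|\delta_{SP}\|_\infty=o_P(n^{-1/4})$. Hence $\hat\delta=\delta_{SP}$ with probability tending to one, and

$$|T_n-M|=o_P(L_p^{-1/2}). \tag{A.5}$$

**Step 4: The p-value.** Given the data and $\mathcal F_n$, draw $U$ uniformly from $[F(M-),F(M)]$. By the randomized probability integral transform, $U$ is uniform on $[0,1]$. Since $\tilde F$ is continuous, (A.3) and (A.4) also hold for left limits. So, by (A.2)–(A.5), both $\hat F(T_n)$ and $\hat F(T_n-)$ equal

$$\tilde F(T_n)+o_P(1)=\tilde F(M)+o_P(1)=U+o_P(1).$$

Rejection implies $\hat F(T_n)\ge1-\alpha$, and acceptance implies $\hat F(T_n-)\le1-\alpha$. Fix $\tau>0$. Outside an event of vanishing probability that does not depend on $\alpha$, the test rejects if $U>1-\alpha+\tau$ and accepts if $U<1-\alpha-\tau$. The supremum in (2.2) is therefore at most $\tau+o(1)$, and $\tau$ is arbitrary. $\square$

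### A.2 Proof of Proposition 1

Let $\beta_*=e_1$, $\mathcal B_0=\{e_1\}$ and $l(z,\beta)=\|z-\beta\|_2^2/2$. Let $z_i=\beta_*-\omega_i$, where the entries of all the $\omega_i$ are independent random signs. Let $\hat\beta_u$ be the sample mean rounded to the nearest integer vector. By Hoeffding's inequality, $\hat\beta_u=\hat\beta_d=\beta_*$ with probability tending to one, and we work on this event.

Put $u=\bar s_A(\hat\beta_u)=m^{-1}\sum_{i\in A}\omega_i$. Chebyshev's inequality gives $\|u\|_2^2\to2$ in probability. With $\iota=(1,\dots,1)^\top$, take

$$\Theta_A=\Theta_B=\hat\Theta_B=\mathbb I_p,\qquad\hat\Theta_A=\mathbb I_p+\lambda_n\,\iota u^\top/\|u\|_2^2.$$

Since $R_{ij}^2=4$, every part of Assumption 1 of ZB holds, with $\mathcal F_n$ trivial and $B_n$ constant. The only nonzero remainder in Assumption 2 is $(\hat\Theta_A-\Theta_A)u=\lambda_n\iota$, and $\lambda_n=o(\sqrt{n^{-1}\log p})$. The squared Frobenius norm of $\sum_{i\in A}\omega_i\omega_i^\top$ has mean $O(n^3)$, so

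$$\Delta_n=\frac{4\lambda_n^2}{n\|u\|_2^4}\sum_{i\in A}(u^\top\omega_i)^2=O_P(n^{-1/2}).$$

All the printed hypotheses hold. Steps 1 and 2 above did not use Assumption 2, so $\sup_t|\hat F(t)-F(t)|=o_P(1)$.

Here $\delta_{SP}=\bar R+\lambda_n\iota$. With probability tending to one, $T_n=2\max_j|\Lambda_j+c/(2\sqrt{\log p})|$. The $\Lambda_j=\sqrt n\bar R_j/2$ are independent normalized sums of $n$ signs, and $M=2\max_j|\Lambda_j|$.

Let $\Phi$ be the standard normal distribution function. Cramér's theorem (Petrov, 1975, Chapter VIII) gives $\mathbb P(\Lambda_1>x)\sim1-\Phi(x)$ for $0\le x=o(n^{1/6})$. Define $x_p\sim\sqrt{2\log p}$ by $2p(1-\Phi(x_p))=1$. Then $2p\,\mathbb P(\Lambda_1>x_p+y/x_p)\to e^{-y}$ locally uniformly in $y$. With $t_y=2(x_p+y/x_p)$, independence and symmetry give

$$F(t_y)\to\exp(-e^{-y}),\qquad\mathbb P(T_n\le t_y)\to\exp\big(-e^{-y}\cosh(c/\sqrt2)\big).$$

The first limit shows that $\mathcal Q(1-\alpha)=t_{y_\alpha+o_P(1)}$, where $\exp(-e^{-y_\alpha})=1-\alpha$. The second then gives the claim. $\square$

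## B Proof of results for the linear model

***Proof of Theorem 1.*** We verify the hypotheses of Theorem 2, with $\mathcal F_n=\sigma(x_1,\dots,x_n)$ and $\Theta_A=\Theta_B=\hat\Theta$. Write $\hat\Sigma=n^{-1}\sum_ix_ix_i^\top$ and $s_*=\|\beta_*\|_0$.

We use Bernstein's inequality (Vershynin, 2010, Proposition 5.16). For independent centered $\zeta_i$ with $\|\zeta_i\|_{\psi_1}\le\kappa$ and for $0\le t\le\kappa$, it states that $\mathbb P(|n^{-1}\sum_i\zeta_i|>t)\le2e^{-c_0nt^2/\kappa^2}$, with $c_0>0$ universal. Products of sub-Gaussian variables are sub-exponential. By union bounds, with probability tending to one,

$$\Big\|n^{-1}\sum_ix_i\varepsilon_i\Big\|_\infty\le\lambda,\qquad\|\hat\Sigma-\Sigma_X\|_\infty\le C\lambda,\qquad\max_K\|\hat H_K\Sigma_X^{-1}-\mathbb I_p\|_\infty\le\eta.$$

The sub-Gaussian tail bound likewise gives $\max_i\|\Sigma_X^{-1}x_i\|_\infty\le\mu$. We work on this event. On it $\beta_*$ is feasible for the Dantzig selector, and $\Sigma_X^{-1}e_j$ is feasible in (3.1).

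(1) *Assumption 2.* We use the usual cone argument (Bickel, Ritov and Tsybakov, 2009). Let $v=\hat\beta_u-\beta_*$. Feasibility gives $\|\hat\Sigma v\|_\infty\le2\lambda$. The inequality $\|\hat\beta_u\|_1\le\|\beta_*\|_1$ gives $\|v\|_1\le2\sqrt{s_*}\|v\|_2$. Hence

$$\kappa_1\|v\|_1^2\le4s_*v^\top\Sigma_Xv\le8s_*\lambda\|v\|_1+Cs_*\lambda\|v\|_1^2.$$

Since $s_*\lambda=o(n^{-1/4})$, we get $\|v\|_1\le Cs_*\lambda=o(n^{-1/4})$. By (2.1) and (3.1), the first remainder in Assumption 2 is at most $2\eta\|v\|_1=o(1/\sqrt{n\log p})$. The second is zero.

(2) *Assumption 1.* Part (i) holds because $\hat\Theta$ depends only on the design. For part (ii), the Cauchy–Schwarz inequality gives

$$n^{-1}\sum_i\mathbb E(R_{ij}^2\mid\mathcal F_n)=4\sigma_\varepsilon^2\hat\Theta_j^\top\hat\Sigma\hat\Theta_j\ge\frac{4\sigma_\varepsilon^2(e_j^\top\hat\Sigma\hat\Theta_j)^2}{\hat\Sigma_{jj}}\ge\frac{4\kappa_1^2(1-\eta)^2}{\kappa_2+C\lambda}.$$

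Since always $|R_{ij}|\le2\mu|\varepsilon_i|$, part (iii) holds with $B_n=C\mu^2$. Indeed $B_n^2L^5/n=O(L^7/n)\to0$.

(3) *Estimated scores.* We have $\Delta_n\le4\mu^2v^\top\hat\Sigma v\le8\mu^2\lambda\|v\|_1=o(L^{3/2}n^{-3/4})=o(L^{-2})$. $\square$

## C Proofs of Lemmas

***Proof of Lemma 1.*** From $e^y\le1+y+y^2$ on $[-1,1]$ we get $\mathbb Ee^{\pm(\zeta_i-\mathbb E\zeta_i)}\le e^{\mathbb E\zeta_i^2}$. Multiply over $i$, then add over the two signs and over all the sums. This gives $\mathbb Ee^{\Gamma-4L}\le2e^{-L}$. Both claims follow, because $\mathbf 1\{x>0\}\le e^x$ and $x_+\le e^x$. $\square$

The other two lemmas use one smoothing function. Append to each vector its negative, so that the maximum norm becomes the largest of $2p$ coordinates. For $x\in\mathbb R^{2p}$ define

$$f=f_t(x)=\Big(1+\sum_je^{x_j-t}\Big)^{-1},\qquad q_j=e^{x_j-t}f.$$

Since $2p\le e^L$,

$$\mathbf 1\{\max_jx_j\le t-2L\}-e^{-L}\le f_t(x)\le\mathbf 1\{\max_jx_j\le t+L\}+e^{-L}. \tag{C.1}$$

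We have $\sum_jq_j=1-f$, $\partial_jf=-fq_j$ and $\partial_kq_j=q_j(\mathbf 1\{j=k\}-q_k)$. Therefore

$$\sum_j|\partial_jf|=\sum_jfq_j=f(1-f)=\partial_tf\le1,\qquad\sum_{j,k}|\partial_j\partial_kf|\le3\,\partial_tf. \tag{C.2}$$

For a direction $v$, put $w_k=\sum_jq_jv_j^k$. The directional derivatives satisfy $\partial_vf=-fw_1$ and $\partial_vw_k=w_{k+1}-w_1w_k$. Hence

$$\partial_v^4f=f\,(24w_1^4-36w_1^2w_2+6w_2^2+8w_1w_3-w_4).$$

Hölder's inequality gives $|w_k|\le w_4^{k/4}$ for $k\le4$, so $|\partial_v^4f|\le75fw_4$. Moving each coordinate of $x$ by at most $1$ multiplies $fq_j=e^{x_j-t}f^2$ by at most $e^3$. Thus

$$|\partial_v^4f_t(x+y)|\le75e^3\sum_j(fq_j)(x)\,v_j^4\qquad\text{whenever }\|y\|_\infty\le1. \tag{C.3}$$

***Proof of Lemma 2.*** Let $\Gamma$ be as in Lemma 1 for the sums $\sum_iY_{ij}Y_{ik}$ and $\sum_iY_{ij}^4$, with $j,k\le p$. The fourth-moment bound shows that they qualify. Appending negatives does not change $\Gamma$.

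On the event $\Gamma\le4L$, the bootstrap vector is Gaussian with a covariance $\Omega$ that satisfies

$$\Big\|\Omega-\sum_i\mathbb E(Y_iY_i^\top)\Big\|_\infty\le4L.$$

It suffices to fix any such deterministic $\Omega$ and compare $S=\sum_iY_i$ with an independent $G\sim N(0,\Omega)$.

For $\theta\in[0,\pi/2]$ put $a=\sin\theta$, $W=aS+G\cos\theta$ and $g(\theta,t)=\mathbb Ef_t(W)$. Below, derivatives of $f$ are evaluated at $W$. They are bounded, so we may differentiate under expectations. Gaussian integration by parts gives

$$\partial_\theta g=\cos\theta\;\mathbb E\big[\langle S,\nabla f\rangle-a\langle\Omega,\nabla^2f\rangle\big]. \tag{C.4}$$

Let $Y'$ be a copy of $Y=(Y_i)$, independent of $(Y,G)$. Put

$$D_i=(Y_i'-Y_i)/2,\qquad\Psi=2\sum_i\mathbb E(D_iD_i^\top\mid Y),\qquad\varphi(u)=\sum_i\mathbb Ef_t(W+uaD_i).$$

Because $\sum_i|\mathbb EY_{ij}|\le1$, the matrix $\Psi$ is entrywise within $1$ of the average of $\sum_iY_iY_i^\top$ and its mean. Also $D_{ij}^4\le(Y_{ij}^4+Y_{ij}'^4)/2$. Hence

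$$\|\Psi-\Omega\|_\infty\le5L+\Gamma,\qquad\max_j\sum_i\mathbb E(D_{ij}^4\mid Y)\le L+\Gamma. \tag{C.5}$$

Exchanging $Y_i$ and $Y_i'$ in the $i$th term shows that $\varphi(u)=\varphi(2-u)$. So $\varphi'(1)=\varphi'''(1)=0$. Taylor's formula for $\varphi'$ on $[0,1]$, followed by (C.3) and (C.5), gives

$$|\varphi'(0)+\varphi''(0)|\le\sup_{[0,1]}|\varphi'''|\le\sup_{[0,1]}|\varphi^{(4)}|\le Ca^4\,\mathbb E[(L+\Gamma)\partial_tf].$$

Direct differentiation gives

$$\varphi'(0)+\varphi''(0)=\frac a2\,\mathbb E\big[\langle\mathbb ES-S,\nabla f\rangle+a\langle\Psi,\nabla^2f\rangle\big].$$

For $\theta>0$, use these two displays to eliminate $\mathbb E\langle S,\nabla f\rangle$ from (C.4):

$$|\partial_\theta g|\le\mathbb E|\langle\mathbb ES,\nabla f\rangle|+\mathbb E|\langle\Psi-\Omega,\nabla^2f\rangle|+C\,\mathbb E[(L+\Gamma)\partial_tf].$$

By (C.2), (C.5) and $\|\mathbb ES\|_\infty\le1$, the first two terms are also at most $C\,\mathbb E[(L+\Gamma)\partial_tf]$. Now $L+\Gamma\le5L+(\Gamma-4L)_+$ and $0\le\partial_tf\le1$. Lemma 1 therefore yields a universal $C_1$ with

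$$|\partial_\theta g|\le C_1L\,\partial_tg+C_1e^{-L}.$$

This is (1.3). It shows that $\theta\mapsto g(\theta,t+C_1L(\pi/2-\theta))$ has derivative at most $C_1e^{-L}$. Likewise $\theta\mapsto g(\theta,t-C_1L(\pi/2-\theta))$ has derivative at least $-C_1e^{-L}$. Integrating, and using that $g$ increases in $t$, we get

$$\mathbb Ef_{t-2C_1L}(G)-2C_1e^{-L}\le\mathbb Ef_t(S)\le\mathbb Ef_{t+2C_1L}(G)+2C_1e^{-L}.$$

The lemma follows from (C.1). $\square$

***Proof of Lemma 3.*** Append negatives as above, and fix $t_0\in\mathbb R$ and $r>0$. Let $\sigma_j^2=\mathbb EG_j^2$, $Z_j=G_j/\sigma_j$ and $N=\max_j(G_j-t_0)/\sigma_j$. The event $t_0<\max_jG_j\le t_0+r$ implies $0<N\le r/\sigma$.

For $\kappa>0$, evaluate $f$ and $q_j$ at the point with coordinates $\kappa(G_j-t_0)/\sigma_j$. Use (1.4), then Gaussian integration by parts, then $\mathbb E(Z_jZ_k)\le1$:

$$\sqrt{2L_p}\ge\mathbb E\sum_jZ_jq_j=\kappa\,\mathbb E\Big[\sum_jq_j-\sum_{j,k}\mathbb E(Z_jZ_k)\,q_jq_k\Big]\ge\kappa\,\mathbb E[f(1-f)]=\kappa\,\partial_t\mathbb Ef_t.$$

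Integrating over $t\in[0,\kappa r/\sigma]$ gives $\mathbb E(f_{\kappa r/\sigma}-f_0)\le r\sqrt{2L_p}/\sigma$. The variable $N$ has no atoms, being a maximum of finitely many atomless variables. So, as $\kappa\to\infty$, $f_{\kappa r/\sigma}-f_0$ tends almost surely to $\mathbf 1\{0<N\le r/\sigma\}$. Bounded convergence completes the proof. $\square$
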